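# How Many Classes Can Be Trusted? The Capacity of Instance Credibility Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Few-shot learners enlarge their training sets with pseudo-labels and must decide which of them are right. Instance Credibility Inference (ICI) does so by regressing one-hot pseudo-labels on $d$-dimensional features with sparse incidental parameters. Its identifiability theorem gives sufficient conditions for finding exactly the wrong labels. We determine how many classes any such theorem can cover. Our setting is the large-sample limit of a Gaussian mixture with centres in the unit ball, clusters of effective radius $\sigma$, and uniform label noise at a fixed rate. For fixed $d\ge2$ and $\sigma\to0$, the best procedure handles $\Theta(\sigma^{-d})$ classes. ICI with the entrywise penalty handles only $\Theta(\sigma^{-(d-1)/2})$, even with the best centres and oracle tuning, and we find the leading constant. For well-conditioned centres, we also find the asymptotic capacity of the group penalty when $d\ge4$, and bound that of entrywise logistic ICI by the same power up to logarithms. On spherical 2-designs with at least $4(d+1)$ points and packing radius $r$, entrywise linear ICI has its threshold at $\sigma=r^2$. Normalizing the regression features moves this threshold to the optimal value $\sigma=r$.

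## 1 Introduction

A classifier trained on a few examples makes many mistakes, and retraining it on its own predictions can reinforce them. Self-taught learning therefore needs a way to check pseudo-labels.

Wang, Zhang, Yao and Fu [1] proposed ICI for this purpose. It reduces the features to a small dimension $d$, regresses the one-hot pseudo-labels on them, and gives each instance a penalized correction. Instances whose corrections vanish are trusted. Under restricted eigenvalue, irrepresentability and large error conditions, Theorem 1 of [1] shows that exactly the correct instances are trusted. The number of classes $c$ enters that theorem's tuning rule explicitly only through $\log(cn)$, where $n$ is the number of instances.

One might hope that weaker conditions would let ICI check any number of well-separated classes. We show that they cannot. When $c$ is much larger than $d$, the regression reproduces only a small part of each one-hot vector. ICI then checks a label with a single half-space, which must cut one class off from nearly all the others. This forces the classes onto a convex surface, at spacing of order $\sqrt\sigma$ rather than $\sigma$.

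**Contributions.** In the model of Section 3, we prove the following.

(i) We bound the number of classes for entrywise ICI over all arrangements of the centres and all tuning parameters. The entry-by-entry support recovery proved in [1] already stops at $O(d)$ classes.

(ii) We construct arrangements that attain the first bound asymptotically for fixed $d$. On these arrangements, normalizing the features after dimension reduction gives the optimal noise tolerance.

(iii) For well-conditioned centres, neither the group penalty (for $d\ge4$) nor entrywise logistic ICI improves the exponent.

## 2 Related work

### 2.1 Incidental parameters

Penalized mean shifts and their connection to Huber regression are treated in [2]. The guarantees in [1], in its successor for noisy labels [3], and in training set debugging [4] use the Lasso analysis of [5]. Lower bounds for $\ell_1$ regression, such as [6], concern the fraction of corrupted responses. We know of no earlier limit on the number of classes for these estimators. Ours holds at every fixed positive corruption rate.

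### 2.2 Classification with many classes

Regression on class indicators can mask a class that lies between others [7]. Convex classification losses can also be defeated by random label noise [8]. Jiang et al. [9] and Alcala et al. [10] study one-versus-rest margins on the sphere when $c>d+1$, as a description of features trained on clean labels. Here a one-versus-rest margin arises as a necessary condition for detecting wrong labels.

### 2.3 Packing and identification

The exponent $(d-1)/2$ is classical in convex approximation. Our counting tool, Lemma 7, is Dudley's projection onto a surrounding sphere [11], and we claim no novelty for it. Checking one proposed label also resembles deterministic identification over a Gaussian channel, whose capacity was recently determined [12]. In that problem the decoder may be designed freely, whereas ours is the fitted ICI model.

## 3 Methodology

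### 3.1 Problem formulation

Fix $d\ge2$, $c\ge3$ and $\sigma,\varepsilon\in(0,1)$, and put $a=1-\varepsilon$ and $q=\varepsilon/c$. A *constellation* is a set of distinct centres $\mu_1,\dots,\mu_c$ in the closed unit ball that affinely spans $\mathbb R^d$.

An episode has $n$ independent instances. The true class $y_i$ is uniform, and the reduced feature is
$$x_i=\mu_{y_i}+\frac{\sigma}{\sqrt{2\log n}}\,\xi_i,\qquad \xi_i\sim N(0,I_d).$$
As $n\to\infty$, class $l$ fills the ball $B_l=B(\mu_l,\sigma)$. Independently of $\xi_i$, the pseudo-label satisfies
$$\Pr(\hat y_i=k\mid y_i=l)=P_{lk}:=a\mathbf 1_{k=l}+q.$$
Let $O=\{i:\hat y_i\ne y_i\}$. Let $S$ be the entrywise support of the error matrix with rows $e_{\hat y_i}-e_{y_i}$. We write $|\cdot|$ for the Euclidean norm.

### 3.2 Instance credibility inference

Linear ICI minimizes
$$\sum_{i=1}^n\Big[\tfrac12|e_{\hat y_i}-f(x_i)-\gamma_i|^2+\lambda R(\gamma_i)\Big]\tag{1}$$
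over corrections $\gamma_i\in\mathbb R^c$ and affine maps $f:\mathbb R^d\to\mathbb R^c$. This is the program of [1] with a constant feature appended. The *entrywise* penalty $R=\|\cdot\|_1$ is the one analysed there. The *group* penalty $R=|\cdot|$ is also proposed there. Put $\hat O=\{i:\hat\gamma_i\ne0\}$ and $\hat S=\operatorname{supp}\hat\gamma$.

Let $\|\cdot\|_*$ be the norm dual to $R$, and let $\psi_\lambda$ be Euclidean projection onto its ball of radius $\lambda$. The optimality conditions give
$$\hat\gamma_i=0\iff\|e_{\hat y_i}-f(x_i)\|_*\le\lambda,\qquad \sum_i\psi_\lambda(e_{\hat y_i}-f(x_i))\,g(x_i)=0\tag{2}$$
for every real affine function $g$.

### 3.3 Extension to logistic regression

Logistic ICI uses affine logits $z$ with coefficient matrix $\beta$. With entrywise penalties, it minimizes
$$\sum_i\Big[-\log\operatorname{softmax}_{\hat y_i}(z(x_i)+\gamma_i)+\lambda\|\gamma_i\|_1\Big]+\alpha\lambda\|\beta\|_1.\tag{3}$$
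As in [1], the ratio $\alpha>0$ is fixed along the path.

### 3.4 Capacity

A variant of ICI *succeeds* on a constellation if, with probability tending to one as $n\to\infty$, some $\lambda>0$ has a minimizer with $\hat O=O$. It *fails* if this probability tends to zero. Failure thus rules out every tuning method. Our success proofs use a deterministic $\lambda$.

The *capacity* of a variant is the largest $c$ for which it succeeds on some constellation. Let $C_{\rm ICI}$ be the capacity of entrywise linear ICI. Let $C_*$ be the capacity of arbitrary estimators of $O$ that may know the model parameters.

## 4 Limits on the identifiability of ICI

Let $A_d(r)$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise distances at least $2r$. Put
$$N_0=(2+\varepsilon/a)(d+1).$$

**Theorem 1 (Limit on the number of classes).** *For entrywise linear ICI on any constellation:*

1. *If $c>A_d(\sqrt\sigma)+N_0$, then ICI fails.*
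2. *If $c>N_0$, the probability that some $\lambda$ gives $\hat S=S$ tends to zero.*
3. *If $c>2A_d(\sqrt{\sigma/2})$, then with probability tending to one, no affine $f$ and no $\lambda$ satisfy $O=\{i:\|e_{\hat y_i}-f(x_i)\|_\infty>\lambda\}$.*

*Remark.* Part 3 allows any estimator of the coefficients, so entrywise hard or SCAD thresholding meets the same barrier. Parts 1 and 2 follow from the deterministic Proposition 6, which requires neither Gaussian features nor independent label errors.

A constellation is a *spherical 2-design* if its centres are unit vectors with mean zero and covariance $I/d$. The *packing radius* of a constellation is half its minimum distance.

**Theorem 2 (Exact thresholds).** *Consider a spherical 2-design with packing radius $r$ and $c\ge4(d+1)$.*

1. *Entrywise linear ICI succeeds if $\sigma<r^2$ and fails if $\sigma>r^2$.*
2. *Applied to the features $x_i/|x_i|$, it succeeds if $\sigma<r$.*

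*On any constellation with packing radius $r$, some estimator succeeds if $\sigma<r$, and every estimator fails if $\sigma>r$.*

Let $v_d$ be the volume of the unit ball and $\Delta_d$ the optimal sphere packing density in $\mathbb R^d$. We use the known asymptotic formula [13]
$$A_d(r)\sim\Delta_{d-1}\frac{d\,v_d}{v_{d-1}}\,r^{-(d-1)}\qquad(r\to0).\tag{4}$$

**Corollary 3 (Capacity of ICI).** *Fix $\varepsilon$.*

1. *For fixed $d\ge2$ and $\sigma\to0$,*
$$C_{\rm ICI}\sim\Delta_{d-1}\frac{d\,v_d}{v_{d-1}}\,\sigma^{-(d-1)/2},\qquad C_*\sim\Delta_d\,\sigma^{-d}.$$
*Normalized ICI has capacity at least $(1-o(1))A_d(\sigma)$.*
2. *For fixed $\sigma$ and $d\to\infty$, $C_{\rm ICI}$ is exponential in $d$ if $\sigma<1/2$, and is $O(d)$ if $\sigma\ge1/2$. Normalized ICI has exponential capacity if $\sigma<1/\sqrt2$, while $C_*\le d+1$ if $\sigma>1/\sqrt2$.*

At the reduced dimension $d=5$ used in [1], ICI handles order $\sigma^{-2}$ classes. Normalized ICI handles at least order $\sigma^{-4}$, and the optimum has order $\sigma^{-5}$. The normalization in [1] precedes dimension reduction, whereas that of Theorem 2 follows it. All proofs appear in the Appendix.

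## 5 Ablation study

We now change one component of ICI at a time. In this section the centres are *well conditioned*: their covariance $\Sigma$ satisfies
$$\Sigma\succeq\nu I\quad\text{for a fixed }\nu\in(0,1/d].\tag{W}$$

**Influence of the penalty.** The group penalty accepts ellipsoids, which could in principle enclose single classes. However, label noise shrinks the regression and moves each ellipsoid's centre away from its class. At fixed $\varepsilon$, only a constant factor is gained.

**Theorem 4 (Group penalty).** *Fix $d\ge4$, $\varepsilon$ and $\nu$. Among constellations satisfying (W), linear ICI with the group penalty has capacity $(1+o(1))A_d(\sqrt{\varepsilon\sigma})$ as $\sigma\to0$.*

**Influence of the regression model.** A softmax with large coefficients can isolate any Voronoi cell, so the logistic model is expressive enough. We show that label noise keeps all of its fitted slopes of order at most $\log c$, and the barrier returns.

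**Theorem 5 (Logistic ICI).** *Fix $d\ge2$, $\varepsilon$ and $\nu$. There is a constant $C$ such that, for $\sigma\le1/2$, the program (3) fails on every constellation satisfying (W) with*
$$c>C\,\sigma^{-(d-1)/2}\log^{d+2}(1/\sigma).$$

## 6 Conclusion

In our model, with fixed dimension and small clusters, entrywise ICI can check fewer than the square root of the number of classes that the features allow. No weakening of the hypotheses of its identifiability theorem changes this, although normalizing the reduced features at least doubles the exponent.

The results concern exact identification in one round with a large unlabeled pool. They do not restrict five-way tasks at $d=5$. A matching construction for Theorem 5, the removal of (W), and logistic ICI with the group penalty are left open.

## Appendix: Proofs

### A. Preliminary results

In a finite episode, let $n_l>0$, $\bar x_l$ and $D_l$ be the number, mean and convex hull of the correctly labelled instances of class $l$. Put $D_l^\circ=D_l\cap(2\bar x_l-D_l)$ and $I_{lk}=\{i:y_i=l,\hat y_i=k\}$.

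**Proposition 6.** *Suppose that, for some $M,\rho,\kappa>0$:*

- *$|\bar x_l|\le M$ for all $l$;*
- *for each $k$, at most $\kappa n_k$ wrong instances have pseudo-label $k$;*
- *for all $k\ne l$, the convex hull of $\{x_i:i\in I_{lk}\}\cap D_l^\circ$ contains $B(\bar x_l,\rho)$.*

*If entrywise linear ICI gives $\hat O=O$, then*
$$c\le A_d(\sqrt{\rho/M})+(2+\kappa)(d+1).$$
*If it gives $\hat S=S$, then $c\le(2+\kappa)(d+1)$.*

*Proof.* Assume $\hat O=O$. Call a class $k$ *heavy* if $f_k(\bar x_k)>1/2$, and *light* otherwise.

We first count the heavy classes. Take coordinate $k$ of (2) with $g=f_k$.

- A correct instance contributes $(\mathbf 1_{y_i=k}-f_k)f_k$.
- A wrong instance labelled $k$ contributes $\psi_\lambda(1-f_k)f_k\le1/4$.
- Any other wrong instance contributes $\psi_\lambda(-f_k)f_k\le0$.

By Jensen's inequality, every heavy $k$ therefore satisfies
$$\sum_l n_lf_k(\bar x_l)^2\le n_kf_k(\bar x_k)+\kappa n_k/4\le(1+\kappa/2)\,n_kf_k(\bar x_k).$$
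Consider the matrix $G_{kl}=\sqrt{n_l/n_k}\,f_k(\bar x_l)$, indexed by the heavy classes. Its rank is at most $d+1$, so
$$(\operatorname{tr}G)^2\le(d+1)\|G\|_F^2\le(d+1)(1+\kappa/2)\operatorname{tr}G.$$
Its diagonal entries exceed $1/2$. Hence at most $(2+\kappa)(d+1)$ classes are heavy.

Next, by (2) and convexity, $f_l\ge1-\lambda$ and $|f_j|\le\lambda$ for $j\ne l$ on $D_l$. If $l$ is light and $x\in D_l^\circ$, then
$$f_l(x)=2f_l(\bar x_l)-f_l(2\bar x_l-x)\le\lambda.$$
Thus $\|f(x)\|_\infty\le\lambda$ on $D_l^\circ$. A wrong instance there with pseudo-label $k$ can be flagged only if $f_k(x)<1-\lambda$. For light $l$ and $k\ne l$, it follows that
$$f_k<1-\lambda\ \text{ on }B(\bar x_l,\rho),\qquad f_k\ge1-\lambda\ \text{ on }B(\bar x_k,\rho).\tag{5}$$
So $\nabla f_k\ne0$, and its direction $u_k$ satisfies $\langle u_k,\bar x_k-\bar x_l\rangle\ge2\rho$. After scaling by $M$, Lemma 7 below bounds the number of light classes by $A_d(\sqrt{\rho/M})$.

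Finally, $\hat S=S$ implies $\hat O=O$ and requires $|f_l(x_i)|>\lambda$ at every wrong instance of class $l$. In that case no class is light. ∎

**Lemma 7.** *Suppose $|p_k|\le1$, $|u_k|=1$ and $\langle u_k,p_k-p_l\rangle\ge2\rho>0$ for all distinct $k,l\le N$. Then $N\le A_d(\sqrt\rho)$.*

*Proof.* Choose $t_k\ge1$ so that $p_k'=(p_k+t_ku_k)/2$ is a unit vector. Since $|x+y|^2\ge4\langle x,y\rangle$,
$$|p_k'-p_l'|^2\ge\langle p_k-p_l,t_ku_k-t_lu_l\rangle\ge4\rho.\qquad∎$$

Call a deterministic sequence of episodes with $n\to\infty$ *regular* if, for all $l,k$:

- $|I_{lk}|/n\to P_{lk}/c$;
- the mean of $|x_i-\mu_l|^2$ over $I_{lk}$ tends to zero;
- $\{x_i:i\in I_{lk}\}\to B_l$ in Hausdorff distance.

These limits hold in probability in our model. For the third, a feature of class $l$ falls in a given open set meeting the interior of $B_l$ with probability at least $n^{-1+\delta}$, for some $\delta>0$ and large $n$. It falls outside a given neighbourhood of $B_l$ with probability $o(1/n)$.

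To prove failure, it thus suffices to exclude $\hat O=O$ along regular sequences. To prove success, it suffices to obtain $\hat O=O$ eventually along each of them.

**Lemma 8.** *Consider (1) with either penalty along a regular sequence.*

1. *If $\hat O=O$ throughout, then a subsequence of the fits and tuning parameters converges to a pair $(f,\lambda)$ satisfying*
$$\|e_l-f(x)\|_*\le\lambda\le\|e_k-f(x)\|_*\quad(x\in B_l,\ k\ne l),\tag{6}$$
$$\sum_{l,k}P_{lk}\,\psi_\lambda(e_k-f(\mu_l))\,g(\mu_l)=0\quad\text{for all affine }g.\tag{7}$$
2. *If $(f,\lambda)$ satisfies (7), and (6) with strict inequalities, then eventually $\hat O=O$ at this $\lambda$.*

*Proof.* For part 1, comparison with $f=0$, $\gamma=0$ gives $\sum_{i\notin O}|e_{y_i}-f(x_i)|^2\le n$. The centres affinely span $\mathbb R^d$, so the fits are bounded. The tuning parameters are bounded because some instance is flagged. Now pass to the limit in (2).

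For part 2, minimize (1) over $\gamma$ and divide by $n$. The resulting convex functions of $f$ converge pointwise to a convex function whose stationarity condition is (7). Near $f$, the terms of the limit with $k=l$ form a strictly convex quadratic, so $f$ is its unique minimizer. Pointwise convergence of finite convex functions is locally uniform. Hence the empirical minimizers converge to $f$, and the strict inequalities persist. ∎

### B. The entrywise penalty

**Proof of Theorem 1.** Fix a small $\delta>0$. Along a regular sequence, $\bar x_l\to\mu_l$, and $D_l^\circ$ eventually contains any given smaller ball concentric with $B_l$. So Proposition 6 eventually applies with $M=1+\delta$, $\rho=\sigma-\delta$ and $\kappa=\varepsilon/a$. By compactness, $A_d(r')=A_d(r)$ for $r'<r$ close to $r$. This proves parts 1 and 2.

For part 3, suppose such a pair $(f,\lambda)$ exists for large $n$. Then $f_l\ge1-\lambda$ and $|f_j|\le\lambda$ for $j\ne l$ on $B(\mu_l,\sigma-\delta)$. Divide the classes into two groups.

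The first group consists of the $l$ with $f_l\le\lambda$ throughout $B(\mu_l,\delta)$. The wrong instances labelled $k$ in that ball have $f_k<1-\lambda$, and their convex hull contains $\mu_l$. Thus
$$f_k(\mu_k)-f_k(\mu_l)>(\sigma-\delta)|\nabla f_k|\qquad(k\ne l).$$
If $k$ is in the second group, then $f_k>\lambda$ somewhere in $B(\mu_k,\delta)$. Thus
$$f_k(\mu_k)-f_k(\mu_l)>(\sigma-2\delta)|\nabla f_k|\qquad(l\ne k).$$
Lemma 7 bounds each group by $A_d(\sqrt{\sigma/2-\delta})$. Let $\delta\to0$. ∎

**Proof of Theorem 2.** On a 2-design, the least squares affine fit to values $T(l)$ at the centres is $c^{-1}\sum_lT(l)(1+d\langle\mu_l,x\rangle)$. Under (6), condition (7) is therefore equivalent to
$$f_k(x)=\frac1c\sum_lT_k(l)(1+d\langle\mu_l,x\rangle),\tag{8}$$
where
$$T_k(l)=\begin{cases}q\min\{1,\lambda+f_k(\mu_l)\}\in[0,q],&l\ne k,\\ P_{kk}+(1-P_{kk})(f_k(\mu_k)-\lambda)_+\in[P_{kk},1],&l=k.\end{cases}$$
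If also $f_k(\mu_l)\le1-\lambda$ for all $l\ne k$, then (8) becomes
$$(1-q)f_k(x)=q\lambda+\frac{s_k}c(1+d\langle\mu_k,x\rangle),\qquad s_k=T_k(k)-q(\lambda+f_k(\mu_k)).\tag{9}$$

*Success.* For $t\in(0,1)$, define
$$\theta=\frac{ad}{c(1-q)+qd(1-t)},\quad s=a-q\theta(1-t),\quad b=q(1-\theta t)+\frac sc.$$
Put $\lambda=1-b-\theta t$ and $f_k(x)=b+\theta\langle\mu_k,x\rangle$.

We have $(1-q)\theta=sd/c$, $0<\theta\le d/c$ and $0<b\le1/c$. Hence $\lambda\ge3/4$, and $|f_k(x)|\le1/2$ for $|x|\le2$. For such $x$,
$$\|e_k-f(x)\|_\infty=\lambda-\theta(\langle\mu_k,x\rangle-t).$$
Distinct centres have inner product at most $1-2r^2$. If $\sigma<r^2$, choosing $t$ slightly below $1-\sigma$ makes (6) strict. Substitution verifies (9) with $s_k=s$, so Lemma 8 gives success.

Normalized features have the same limiting objective, so Lemma 8 applies with each $B_l$ replaced by its radial image. This image is a cap of angular radius $\arcsin\sigma$. The centres are at angles at least $2\arcsin r$. So $t=\sqrt{1-r^2}$ works whenever $\sigma<r$.

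*Failure of ICI.* Suppose $\hat O=O$ along a regular sequence, and take the limit from Lemma 8. By (8),
$$f_k(\mu_k)\le(d+1)(1+\varepsilon)/c<1/2.$$
So all classes are eventually light. By (5), the limit satisfies $f_k\le1-\lambda$ on $B_l$ for $l\ne k$, and $f_k\ge1-\lambda$ on $B_k$. In particular (9) holds.

If $s_k=0$, then $f_k$ is the constant $1-\lambda$. This gives $s_k\ge P_{kk}-q=a$, a contradiction. So a hyperplane normal to $\mu_k$ separates $B_k$ from each $B_l$. Therefore $1-\langle\mu_k,\mu_l\rangle\ge2\sigma$ for all $k\ne l$, that is, $r^2\ge\sigma$.

*Arbitrary estimators.* If $\sigma<r$, comparing each pseudo-label with the nearest centre succeeds.

Suppose $\sigma>r$, and let $x_0$ be the midpoint of a closest pair $\mu_k,\mu_l$. No centre is closer to $x_0$ than these two. An instance lies in $B(x_0,1/\log n)$ and has pseudo-label $k$ with probability $n^{-r^2/\sigma^2+o(1)}$. So the number of such instances tends to infinity in probability.

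Given all observations, the true classes are independent. Each of these instances is correct with conditional probability bounded away from zero and one. The probability of deciding all of them correctly thus tends to zero. ∎

**Lemma 9.** *For fixed $d$ and $r\to0$, there are spherical 2-designs with packing radius at least $r$ and $(1-o(1))A_d(r)$ points.*

*Proof.* Let $\Gamma$ be the group of signed permutations. Let $E$ consist of the unit vectors with $x_1>\dots>x_d>0$ at distance at least $r$ from every reflecting hyperplane of $\Gamma$. Its normalized area tends to $1/|\Gamma|$. By averaging, some rotation of an optimal code has at least $(1-o(1))A_d(r)/|\Gamma|$ points in $E$.

Take the $\Gamma$-orbit of these points. Two points in different chambers lie on opposite sides of a reflecting hyperplane, so they are at least $2r$ apart. Invariance under $\Gamma$ gives mean zero and covariance $I/d$. ∎

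**Proof of Corollary 3.** For ICI and normalized ICI, part 1 follows from Theorems 1 and 2, Lemma 9 and (4). The formula for $C_*$ follows from the last assertion of Theorem 2 and the definition of packing density.

For the upper bounds in part 2, use Theorem 1 and Rankin's equality $A_d(1/\sqrt2)=2d$ [14]. Also, points of the unit ball at distances greater than $\sqrt2$ have negative inner products, so there are at most $d+1$ of them.

For the lower bounds we use the usual random linear code. Fix $\delta<1/2$, let $m=\lfloor(1/2-\delta)^2d\rfloor$, and draw $g_1,\dots,g_d$ uniformly from $\mathbb F_2^m$. Set
$$\mu_u=d^{-1/2}\big((-1)^{u\cdot g_j}\big)_{j\le d},\qquad u\in\mathbb F_2^m.$$
Except with probability $d^22^{-m}$, the $g_j$ are distinct and nonzero, and the points form a 2-design. By Hoeffding's inequality, $r^2>\delta$ except with probability $2^me^{-2(1/2-\delta)^2d}$. Both probabilities tend to zero. Apply Theorem 2 with $\delta=\sigma$ or $\delta=\sigma^2$. ∎

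### C. The group penalty

From now on, translate the centres to have mean zero. Then $|\mu_k|\le2$ and $|\mu_k-\mu_l|\le2$. Implied constants depend only on $d,\varepsilon,\nu$ unless stated otherwise.

**Proof of Theorem 4.** Since $d\ge4$, by (4) we need only consider $c\ge\sigma^{-5/4}$. Thus $1/c=o(\sigma)$.

Under (6), put $\omega_{lk}=\min\{1,\lambda/|e_k-f(\mu_l)|\}$ for $k\ne l$, $\omega_{ll}=1$, and $\bar\omega_l=a+q\sum_k\omega_{lk}$. Condition (7) reads
$$\sum_l\bar\omega_lf_k(\mu_l)g(\mu_l)=a\,g(\mu_k)+q\sum_l\omega_{lk}g(\mu_l).\tag{10}$$
For any weights in $[0,1]$, this linear system has matrix $\succeq ca\nu I$. So the coefficients of $f_k$ are $O(1/c)$. With all weights equal to one, the solution is
$$f_k^0(x)=(1+a\mu_k^\top\Sigma^{-1}x)/c.$$
With weights $1+O(1/c)$, the coefficients differ from those of $f_k^0$ by $O(c^{-2})$. In that case, for $|x|\le3$,
$$|e_k-f(x)|^2=1-\frac1c+\frac{2a}c\big[h_k(x)+O(1/c)\big],\tag{11}$$
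where $h_k(x)=\frac a2x^\top\Sigma^{-1}x-\mu_k^\top\Sigma^{-1}x$.

*Upper bound.* Take a limit pair from Lemma 8. Its coefficients are $O(1/c)$, so all residual norms on the balls are $1+O(1/c)$. By (6), the same holds for $\lambda$ and hence for the weights. Now (6) and (11) give
$$\max_{B_l}h_l\le\min_{B_j}h_k+O(1/c)\quad\text{for all }l\text{ and all }j\ne k.\tag{12}$$

The numbers $\mu_j^\top\Sigma^{-1}\mu_j$ are bounded and average to $d$, so a fixed fraction of them are at least $d/2$. Two of the corresponding centres are at distance $o(1)$. Apply (12) to this pair, using $h_l(\mu_l)=-(1-a/2)\mu_l^\top\Sigma^{-1}\mu_l$. We get $\mu_l^\top\Sigma^{-1}\mu_l\ge d/2-o(1)$ for every $l$.

Fix $l$, and put $v=\Sigma^{-1}\mu_l$ and $x^\pm=\mu_l\pm\sigma v/|v|$. Then $|v|$ is bounded below, and $h_l(x^-)-h_l(x^+)=2\varepsilon\sigma|v|$. For $k\ne l$, (12) gives
$$\langle\mu_l-\mu_k,\Sigma^{-1}x^+\rangle=h_k(x^+)-h_l(x^+)\ge2\varepsilon\sigma|v|-O(1/c).$$
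Since $|\Sigma^{-1}x^+|=|v|+O(\sigma)$, Lemma 7 yields $c\le A_d((1-o(1))\sqrt{\varepsilon\sigma})$. Now apply (4).

*Lower bound.* Fix $\zeta>0$ and take the design of Lemma 9 with $r^2=(1+\zeta)\varepsilon\sigma$. Then $h_k(x)=\frac d{2a}(|ax-\mu_k|^2-1)$.

On $B_k$ we have $|ax-\mu_k|\le\varepsilon+a\sigma$. On any other ball,
$$|ax-\mu_k|\ge\sqrt{\varepsilon^2+4ar^2}-a\sigma=\varepsilon+a\sigma+2a\zeta\sigma+O_\zeta(\sigma^2).$$
So one bounded number $t$ separates the values of every $h_k$ on $B_k$ from its values on the other balls, with a gap of order $\zeta\sigma$ on each side. Put $\lambda^2=1-1/c+2at/c$.

Consider the affine maps whose coefficients are within $1/c$ of those of $f^0$. Each gives weights $1+O(1/c)$. Solving (10) with these weights returns a map within $O(c^{-2})$ of $f^0$. For large $c$, Brouwer's theorem gives a fixed point. By (11) it satisfies (6) strictly, and so it also satisfies (7). Apply Lemma 8 and let $\zeta\to0$. ∎

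### D. Logistic regression

**Proof of Theorem 5.** Suppose $\hat O=O$ along a regular sequence. We may assume that $c$ exceeds a large constant. Write $L=\log c$ and $\pi=\operatorname{softmax}z$, and let $\operatorname{avg}$ denote the average over classes.

*Step 1: optimality conditions.* Let $\eta_i=e_{\hat y_i}-\operatorname{softmax}(z(x_i)+\hat\gamma_i)$. Then $\eta_i\in\lambda\,\partial\|\hat\gamma_i\|_1$. Since $c\ge3$, coordinate $\hat y_i$ of $\eta_i$ is strictly the largest in absolute value. So only that coordinate of $\hat\gamma_i$ can be nonzero, and it is nonnegative. Hence
$$\hat\gamma_i=0\iff\pi_{\hat y_i}(x_i)\ge1-\lambda,$$
$$\eta_i=\min\Big\{1,\frac\lambda{1-\pi_{\hat y_i}(x_i)}\Big\}\,(e_{\hat y_i}-\pi(x_i)).$$
Also $\lambda<1$, because some instance is flagged.

Stationarity in $\beta$ gives $n^{-1}\sum_i\eta_ig(x_i)\to0$ for every affine $g$. Differentiating along rescalings of $\beta$ gives $\sum_i\langle\eta_i,z(x_i)\rangle\ge0$. These facts are unchanged when a common affine function is subtracted from all logits. We therefore write
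$$z_k(x)=b_k+\langle w_k,x\rangle,\qquad\sum_kz_k=0.$$

Put $F_l=\max_kz_k(\mu_l)\ge0$ and $\bar F=\operatorname{avg}F_l$. Average the inequality $z_k(\mu_l)\le F_l$ over $l$ with weights $1+\langle u,\mu_l\rangle/2\in[0,2]$, where $u$ is a unit vector along $w_k$. This gives
$$b_k+\tfrac\nu2|w_k|\le2\bar F,\qquad\text{and so}\qquad\operatorname{avg}|w_k|\le4\bar F/\nu.\tag{13}$$
Since $\sum_kb_k=0$, all coefficients of $z$ are $O(c\bar F)$.

*Step 2: passage to the limit.* For a correct instance of class $l$, we have $\sum_{j\ne l}\pi_j\le\lambda$. Therefore
$$\langle\eta_i,z\rangle=\sum_{j\ne l}\pi_j\log(\pi_l/\pi_j)\le\lambda\log(c/\lambda).$$
For $i\in I_{lk}$ with $k\ne l$, we have $\eta_i=\lambda(e_k-\pi')$, where $\pi'$ is the softmax over coordinates other than $k$. Its entropy is at most $L$, so $\langle\eta_i,z\rangle\le\lambda(z_k-z_l+L)$. Summing over all instances,
$$\frac1n\sum_{i\in O}(z_{y_i}-z_{\hat y_i})(x_i)\le\log(c/\lambda).$$

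As $n\to\infty$ with $c$ fixed, the left side is $\varepsilon\operatorname{avg}z_l(\mu_l)+o(1)\bar F$. Each $I_{lk}$ with $k\ne l$ has an instance in $D_l$ at distance $o(1)$ from $\mu_l$. There $\pi_l\ge1-\lambda>\pi_k$, because $\pi_l$ is log-concave. So $z_l(\mu_l)=F_l-o(1)\bar F$, and eventually
$$\bar F\le(2/\varepsilon)\log(c/\lambda).\tag{14}$$

Suppose $\lambda\le1/4$, and put $T=\log((1-\lambda)/\lambda)\ge\max\{1,\frac12\log(1/\lambda)\}$. Since $\pi_l(\mu_l)\ge1-\lambda$ for every $l$,
$$\langle w_k-w_l,\mu_k-\mu_l\rangle\ge2T\qquad(k\ne l).$$
By (13) and (14), half of the classes have $|w_k|\le W_0$ for some $W_0=O(LT)$. For these classes, the points $\mu_k+w_k/W_0$ lie in a ball of radius 3 and have squared distances at least $8T/W_0$. A volume bound gives $c=O(L^{d/2})$, which is false for large $c$.

Thus $\lambda>1/4$, and $(z,\lambda)$ has a convergent subsequence. We work with its limit, for which
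$$\pi_l\ge1-\lambda\ge\pi_k\ \text{ on }B_l\ (k\ne l),\qquad F_l=z_l(\mu_l),\qquad\bar F=O(L).\tag{15}$$
Put $\pi_{lk}=\pi_k(\mu_l)$. Equation (10) holds with $\pi_{lk}$ in place of $f_k(\mu_l)$, where now $\omega_{ll}=1$ and $\omega_{lk}=\lambda/(1-\pi_{lk})$ for $k\ne l$.

*Step 3: a doubly stochastic matrix.* Define
$$Q_{lk}=\frac{\bar\omega_l\pi_{lk}-q(\omega_{lk}-\lambda)}{a+\varepsilon\lambda},\qquad a'=\frac a{a+\varepsilon\lambda}.$$
The number $a'$ is bounded away from zero and one. Since $0\le\omega_{lk}-\lambda\le\pi_{lk}$, we have $Q_{lk}=(1+O(1/c))\pi_{lk}$. The definition of $\bar\omega_l$ and (10) give
$$\sum_kQ_{lk}=\sum_lQ_{lk}=1,\qquad\sum_lQ_{lk}\mu_l=a'\mu_k.\tag{16}$$

*Step 4: every slope is $O(L)$.* Let $E_{lk}=F_l-z_k(\mu_l)\ge0$. Then $Q_{lk}\le2e^{-E_{lk}}$. Splitting the sum at $E_{lk}=L$ gives $\sum_lQ_{lk}E_{lk}\le3L$.

Put $V_k=F_k+L$. By (16) and (13),
$$0\le\sum_lQ_{lk}V_l\le a'F_k+(1-a')b_k+4L\le a'V_k-c_1|w_k|+C_1L\tag{17}$$
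for constants $c_1,C_1>0$. Hence $|w_k|\le C_2V_k$ for a constant $C_2$.

If $|\mu_k-\mu_l|\le1/(2C_2)$, it follows that $V_l\ge z_k(\mu_l)+L\ge V_k/2$. Cover the centres by $O(1)$ sets of this diameter. Within each set, the values of $V$ differ by a factor of at most two.

Let $K=3+2C_2$ and $M_0=1+2C_1/(1-a')$. Each set contributes values to at most two of the intervals $(K^jM_0L,K^{j+1}M_0L]$, $j\ge0$. So some interval $(M,KM]$ with $M_0L\le M=O(L)$ contains no $V_k$.

Suppose that $H=\{k:V_k>KM\}$ is nonempty. For $l\in H$ and $k\notin H$,
$$E_{lk}\ge V_l-V_k-2|w_k|\ge2M\ge2L.$$
So $\sum_{k\notin H}Q_{lk}\le2/c$ for $l\in H$. Summing (17) over $k\in H$ gives
$$(1-a'-2/c)\sum_{k\in H}V_k\le C_1L|H|.$$
For large $c$ this contradicts $V_k>M_0L$. Thus $H$ is empty, and $W:=\max_k|w_k|=O(L)$.

*Step 5: many classes lie on a slope of their own score.* Let
$$g_l=\nabla\log\pi_l(\mu_l)=w_l-\sum_k\pi_{lk}w_k.$$
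Since $\operatorname{avg}\langle\mu_l,w_l\rangle=\bar F$, equation (16) gives
$$\operatorname{avg}\langle\mu_l,g_l\rangle=(1-a')\bar F+O(L/c).$$

We next bound $\bar F$ below. Because the logits sum to zero, $\pi_{lk}\le e^{F_l}/c$. Pinsker's inequality then gives $\sum_k|\pi_{lk}-1/c|\le\sqrt{2F_l}$. Using $\sum_k\mu_k=0$,
$$a'd\nu\le a'\operatorname{tr}\Sigma=\frac1c\sum_{l,k}Q_{lk}\langle\mu_l,\mu_k\rangle\le4\sqrt{2\bar F}+O(1/c).$$
So $\bar F$ is bounded below, and $\operatorname{avg}|g_l|\ge2c_2$ for a constant $c_2>0$. As $|g_l|\le2W$, at least $\Omega(c/L)$ classes have $|g_l|\ge c_2$. Call them *good*.

*Step 6: counting the good classes.* For good $l$, put $u_l=g_l/|g_l|$. The function $\log\pi_l$ is concave, with Hessian $\succeq-W^2I$. Apply (15) at $\mu_l-\sigma u_l$ and at $\mu_k$, where $k\ne l$:
$$-\sigma|g_l|\ \ge\ \log\frac{1-\lambda}{\pi_l(\mu_l)}\ \ge\ \langle g_l,\mu_k-\mu_l\rangle-\frac{W^2}2|\mu_k-\mu_l|^2.$$
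Hence, for some $1\le J=O(L^2)$,
$$\langle u_l,\mu_l-\mu_k\rangle\ge\sigma-J|\mu_l-\mu_k|^2.$$

Put $h=1/(8J)$, and attach to each good class the segment $\{\mu_l+su_l:h\le s\le2h\}$. For distinct good $l,k$, let $v=\mu_l-\mu_k$. For $s,s'\in[h,2h]$,
$$\langle v,\,v+su_l-s'u_k\rangle\ge2h\sigma+|v|^2/2\ge2\sqrt{h\sigma}\,|v|.$$
The segments are therefore at least $2\sqrt{h\sigma}$ apart. The open cylinders of radius $\sqrt{h\sigma}$ around them are disjoint and lie in a ball of radius 3. Comparing volumes,
$$c/L=O\big(h^{-1}(h\sigma)^{-(d-1)/2}\big)=O\big(L^{d+1}\sigma^{-(d-1)/2}\big).$$
Since $L^{d+2}=O(\sqrt c)$, this also implies $L=O(\log(1/\sigma))$. Substituting gives the theorem. ∎
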